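\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ct}{c_{\rm t}}
\newcommand{\ft}{f_{\rm t}}
\begin{document}

\title{Converse Results for Tree Codes on the A-channel:\\ Tests versus Decoding Cost in Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many tests a tree code for the unsourced A-channel needs to recover $K=\lceil M^\theta\rceil$ out of $M$ messages with vanishing joint error probability, for fixed $0<\theta<1$. For decoding cost $K^{1+\gamma+o(1)}$, we prove a single-letter lower bound in two settings: arbitrary A-channel codes with a left-to-right list decoder, and tree codes with independent random labels with an arbitrary decoder that pays for each label it reads. A spatially coupled tree code shows that the bound is tight in the second setting for every $\gamma\ge0$, and in the first for $\gamma=0$. In both settings, near-linear cost requires at least $(1-o(1))K\log_2(M/\sqrt K)$ tests, and attaining the counting bound requires cost at least $K^{3/2-o(1)}$. For random tree codes, we find the exact cost exponent needed to attain the optimal group-testing threshold. Its maximum over $\theta$ is about $1.553$.
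\end{abstract}

\section{Introduction}
In the A-channel of Chang and Wolf~\cite{CW}, each of $K$ users sends one symbol from $[q]$ per channel use. If user $j$ sends $c_{i,j}$ in use $i\in[n]$, the output is the set
\begin{equation}
Y_i=\{c_{i,1},\dots,c_{i,K}\}.
\end{equation}
In the unsourced setting~\cite{Pol}, all users share one codebook of size $M$, and the receiver looks for the set of transmitted messages. The standard code for this task is the tree code of~\cite{ACN}. Its $i$-th symbol depends on a prefix of the message, so the decoder can extend a list of paths one section, i.e., one channel use, at a time.

Lancho, Fengler and Polyanskiy~\cite{LFP} viewed A-channel codes as group-testing designs with $M$ items, $K$ defectives and $T=nq$ tests. They showed that random codes with $q$ proportional to $K$ attain the optimal number of tests when $M$ is much larger than $K$. They also improved the tree decoder by post-processing its list with the DD and SCOMP algorithms of~\cite{ABJ}, and left open the analysis of the tree code for $q$ proportional to $K$. We ask how far such improvements can go when the tree, the pruning rule and the post-processing may all be changed.

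For $K=\lceil M^\theta\rceil$ and unrestricted decoding, Coja-Oghlan et al.~\cite{CGHL} showed that the optimal number of non-adaptive tests is $(\tau_\infty+o(1))K\log_2K$, where
\begin{equation}
\tau_\infty=\max\{\beta,1/\ln2\},\qquad \beta=(1-\theta)/\theta .
\end{equation}
The term $\beta$ is the counting bound. Their decoder takes time polynomial in $M$. The splitting designs of Cheraghchi and Nakos~\cite{CN} and of Price and Scarlett~\cite{PS} are tree codes with random labels and decode in time $O(K\log M)$. Wang, Gabrys and Guruswami~\cite{WGG} brought their constant down to $(\beta+1)/\ln2$, and to $\beta/\ln2$ with time $O(K^2\log M)$ when $\theta<1/2$. They asked how much further it can be reduced.

In this paper, we prove that fast tree codes cannot attain $\tau_\infty$ when $\theta<0.529$, and for random tree codes we determine the exact loss at every decoding cost. The obstruction is as follows. Two messages that separate at the last branching of the tree differ only in the symbols after that branching, which we call the \emph{tail}. To distinguish all $K$ messages from their neighbors, the tails must be long. But a tree search can use the tail of a message only after it has found that message. Tails therefore occupy tests without narrowing the search.

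Our converse uses the positive-correlation argument for disguised items from~\cite{MT,Ald,CGHL}. We apply it to pairs of messages and combine it, test by test, with a bound on the information available to the search. Lower bounds on sequential decoding go back to Jacobs and Berlekamp~\cite{JB}, where the cause is atypical channel noise. Our matching construction takes spatial coupling and a weighted count of unexplained tests from~\cite{CGHL}, random labels from~\cite{CN,PS}, and the use of DD and SCOMP after a tree search from~\cite{LFP}.

\section{Framework and Converse Bounds}
Let $M=2^B$, $K=\lceil M^\theta\rceil$ and $\kappa=\log K$, with $\theta\in(0,1)$ fixed and $B\to\infty$. Logarithms and entropies are in base two, and $h$ is the binary entropy function. Messages are $B$-bit strings. As in the group-testing part of~\cite{LFP}, the transmitted set $S$ is a uniform $K$-subset of the messages.

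A \emph{design} assigns to each message a subset of $T$ tests. A test is positive if it contains a member of $S$, and $Y$ denotes the vector of outcomes. An A-channel code is the design with $T=nq$ in which test $(i,a)$ contains the messages with $i$-th symbol $a$. The joint probability of error (JPE) is the probability that the decoder's output, a $K$-set, differs from $S$. We consider two measures of decoding cost.

\begin{definition}[Tree decodability]\label{def:list}
A sequence of A-channel codes is \emph{$L$-tree-decodable} if there are lists $\mathcal L_i\subset[q]^i$, $i\in[n]$, such that
\begin{itemize}
\item $\mathcal L_i$ is a function of $Y_1,\dots,Y_i$, and $\sum_i|\mathcal L_i|\le L$;
\item the expected number of $w\in S$ whose codeword has a prefix missing from the corresponding list is $o(K)$.
\end{itemize}
\end{definition}

This definition assumes no structure in the code and allows any pruning rule. It covers the code and decoder of~\cite{ACN,LFP}, with any parity profile, whenever that decoder keeps at most $L$ paths in total with high probability.

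\begin{definition}[Random tree code]\label{def:random}
Each binary string $v$ of length between $\lfloor\kappa\rfloor$ and $B$ independently draws a \emph{label} $Z_v\subset[T]$. The law of $Z_v$ is arbitrary, but depends only on the length of $v$ and on its \emph{root}, i.e., its first $\lfloor\kappa\rfloor$ bits. A message joins all tests in the labels of its prefixes, including its own \emph{leaf label}. The decoder knows $Y$ and the laws, and may read labels adaptively in any order. The JPE is averaged over the labels.
\end{definition}

This class contains the random codes of~\cite{LFP} and the splitting designs of~\cite{PS,WGG} with fully random hashing.

\subsection{Main Results}
Let $\varphi(\lambda)=-\log(1-e^{-\lambda})$. For $x,y\ge0$ and $\lambda=x+y$, put
\begin{equation}
F_1=e^{-y}h(e^{-x}),\qquad F_2=y\varphi(\lambda),\qquad F_3=\lambda\varphi(\lambda),\qquad F_4=h(e^{-\lambda}),
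\end{equation}
all equal to zero at the origin. One should think of $\lambda$ as the mean number of users in a test and of $y$ as the part due to tails. Write $\nu(F)=\int F\,d\nu$. For $\gamma\ge0$, let $\tau(\theta,\gamma)$ be the infimum of the total mass of finitely supported nonnegative measures $\nu$ on $[0,\infty)^2$ with
\begin{equation}\label{eq:constraints}
\nu(F_1)\ge\beta-\gamma,\qquad \nu(F_2)\ge\tfrac12,\qquad \nu(F_3)\ge1,\qquad \nu(F_4)\ge\beta .
\end{equation}

\begin{theorem}[Arbitrary codes]\label{th:list}
If a sequence of A-channel codes is $K^{1+\gamma+o(1)}$-tree-decodable and has vanishing JPE under some decoder, then $nq\ge(\tau(\theta,\gamma)-o(1))K\log K$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:list}.
\end{IEEEproof}

\begin{theorem}[Arbitrary decoders]\label{th:query}
If a sequence of random tree codes has vanishing JPE under a decoder that reads at most $K^{1+\gamma+o(1)}$ labels, then $T\ge(\tau(\theta,\gamma)-o(1))K\log K$.
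\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:query}.
\end{IEEEproof}

\begin{theorem}[Tightness]\label{th:ach}
For every $\theta\in(0,1)$, $\gamma\ge0$ and $\epsilon>0$, there are random tree codes that are A-channel codes with $q=\Theta(K)$ and $nq\le(\tau(\theta,\gamma)+\epsilon)K\log K$, and that are decoded with vanishing JPE in time $O(K^{1+\gamma+\epsilon})$, given random access to the labels. If $\gamma=0$, the labels can be fixed so that the codes have vanishing JPE and are $K^{1+\epsilon}$-tree-decodable.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:code} and Appendix~\ref{app:ach}.
\end{IEEEproof}

Letting $\epsilon\to0$ slowly shows that Theorem~\ref{th:query} is tight for all $\gamma$ and that Theorem~\ref{th:list} is tight for $\gamma=0$.

\subsection{Analysis of the Bound}
The functions $F_j$ are continuous and vanish at infinity, so they are bounded and uniformly continuous. We have $F_3\le\ln2$ and $F_4\le1$, each with equality only at $\lambda=\ln2$. The derivative of $e^\sigma h(e^{-\sigma})$ is $e^\sigma\varphi(\sigma)=\sum_{k\ge1}e^{-(k-1)\sigma}/(k\ln2)$, which is strictly decreasing. Hence
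\begin{equation}\label{eq:integral}
F_1=\int_0^xe^{\sigma-\lambda}\varphi(\sigma)\,d\sigma,\qquad
F_4-F_1=\int_x^\lambda e^{\sigma-\lambda}\varphi(\sigma)\,d\sigma\ge F_2 .
\end{equation}
Our decoder needs a fifth constraint, which turns out to cost nothing.

\begin{lemma}\label{lem:free}
The value $\tau(\theta,\gamma)$ does not change if we add to~\eqref{eq:constraints} the constraint
\begin{equation}\label{eq:fifth}
2\nu(F_3-F_2)\ge\beta-\gamma .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given a feasible $\nu$, shrink all values of $y$ by a common factor, keeping each $\lambda$ fixed, until $\nu(F_2)=1/2$. By~\eqref{eq:integral}, the measure stays feasible. Put $\alpha=\beta-\gamma$. If $\alpha\le1$, then~\eqref{eq:fifth} follows from $\nu(F_3)\ge1$. Otherwise we use Tops{\o}e's inequality~\cite{Top}, which states that $h(u)\le\log u\cdot\log(1-u)$ for $0<u<1$. It gives $F_3\ge F_4\ln2\ge(F_1+F_2)\ln2$. Thus $2\nu(F_3-F_2)\ge(2\alpha+1)\ln2-1$, which exceeds $\alpha$ for $\alpha\ge1$.
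\end{IEEEproof}

\section{A-Channel Code: Coupled Tree Code}\label{sec:code}
\subsection{Code Construction}
By scaling and perturbing a measure from Lemma~\ref{lem:free}, we obtain a measure $\nu$ of mass less than $\tau(\theta,\gamma)+\epsilon/2$ that satisfies~\eqref{eq:constraints} and~\eqref{eq:fifth} strictly. We may assume that it puts equal mass $\omega$ on points $(x_s,y_s)$, $s\in[s_0]$, which have positive rational coordinates and need not be distinct. Choose a small $\eta>0$ such that all $u_s=x_s/\eta$ and $v_s=y_s/\eta$ are integers. Then choose, in this order, a power of two $W\ge\max_s\{u_s,v_s\}$, a much larger power of two $A$, and a small $\delta>0$. These are constants.

The first $B-b$ bits of a message are its \emph{class}. Here $b$ is chosen so that the mean number $\bar k=K2^{b-B}$ of users per class lies in $[B^2,2B^2)$, which gives $b=\beta\kappa+o(B)$. The classes are divided into \emph{groups} of $A^2$. Within a group they are indexed by $(p,a)\in[A]^2$ and ordered lexicographically. We call $p$ the \emph{period}.

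Let $R=\lceil\omega\eta\kappa\rceil$. Each group has its own tests, arranged in \emph{blocks} of $m=\lceil\bar k/\eta\rceil$ tests and indexed by $(p,r,s,a')\in[A+1]\times[R]\times[s_0]\times[A+W]$. For each $r\in[R]$ and $s\in[s_0]$, a message of class $(p,a)$ has the following \emph{slots}, each with parameter $\lambda=x_s+y_s$:
\begin{itemize}
\item for $j\in[u_s]$, a \emph{head slot} in block $(p,r,s,a+j-1)$, with parameter $\sigma=j\eta$;
\item for $j\in[v_s]$, a \emph{tail slot} in block $(p+1,r,s,a+j-1)$, with parameter $\sigma=x_s+j\eta$.
\end{itemize}
The head slots with index $r$ form \emph{round} $r$, and all tail slots together form round $R+1$.

The \emph{value} of a slot is $e^{\sigma-\lambda}\varphi(\sigma)$ and its \emph{weight} is $\varphi(\lambda)$. Let $c$ and $f$ be the total value and weight of one head round, and let $\ct$ and $\ft$ be those of the tail. Then $c>f$ and $\ct\ge\ft$. We have $Rf/\kappa\to\nu(F_3-F_2)$ and $\ft/\kappa\to\nu(F_2)$. By~\eqref{eq:integral}, the limits of $Rc/\kappa$ and $(Rc+\ct)/\kappa$ are Riemann sums for $\nu(F_1)$ and $\nu(F_4)$. For small $\eta$ there are therefore constants $\zeta\in(0,\theta/2)$ and $\rho$, independent of $\delta$, such that for large $B$
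\begin{gather}
f\le\rho\le2f,\qquad \rho<c,\qquad R\rho\ge b-\gamma\kappa+\zeta B,\label{eq:c1}\\
Rc+\ct\ge b+\zeta B,\qquad 2\ft\ge\kappa+\zeta B,\qquad Rf+\ft\ge\kappa+\zeta B.\label{eq:c2}
\end{gather}
We take $\delta<\min\{\zeta/4,1-\theta\}$ and set
\[
g=\gamma\kappa+\delta B,\qquad \ell_0=0,\qquad \ell_r=\min\{b,\lceil g+\rho r\rceil\}\quad(1\le r\le R+1).
\]
In particular, $\ell_R=b$. The \emph{path of depth $r$} of a message consists of its class and its next $\ell_r$ bits. For every slot of round $r$, each path of depth $r$ independently draws a uniform test from the block of that slot. A message joins the tests drawn by its paths.

A section consists of the blocks of all groups with given $p$, $r$, $s$ and $a'\bmod W$. Sections are ordered lexicographically and have equal size. A message has at most one test per section. In the sections where it has none, which depend only on its class, it sends one additional idle symbol. The result is both an A-channel code and a random tree code, with $q=\Theta(K)$ and
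\[
nq=(1+o(1))(1+1/A)(1+W/A)\,\omega s_0K\kappa\le(\tau(\theta,\gamma)+\epsilon)K\kappa .
\]

\subsection{Decoding}
The decoder ignores idle symbols and treats each group separately. A path or message is \emph{covered} if all its tests, including those of its ancestors, are positive. A set of messages \emph{explains} the tests that its members join. The constants $d$ and $\xi$ below are fixed in Appendix~\ref{app:ach}.

\paragraph*{First stage}
Process the classes in order. A slot has \emph{score} $-\infty$ if its test is negative, $0$ if its test is explained by the messages accepted in earlier classes, and $\varphi(\sigma)$ otherwise. A path \emph{passes} if, on every interval of its rounds, the total score is at least the total value minus $\delta B$. Extend the passing paths round by round, and accept those that pass at depth $R+1$. Let $\hat S$ be the set accepted in the group.

\paragraph*{Second stage}
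For $z=1,\dots,R+1$, and for each $\mathcal D\subset\hat S$ with $|\mathcal D|\le d$, do the following.
\begin{enumerate}
\item Set $S'=\hat S\setminus\mathcal D$, and let $U$ be the set of positive tests that $S'$ does not explain.
\item By extending paths round by round, list the covered messages that have at least $\xi B$ tests in $U$ within every $z$ consecutive head rounds.
\item (SCOMP) While unexplained positive tests remain, and at most $d$ times, add to $S'$ the listed message that has the most of them.
\item (DD) If $S'$ now explains all positive tests, output the members of $S'$ that have a test shared with no other member, and stop.
\end{enumerate}
The decoder gives up if its total time over all groups exceeds $K^{1+\gamma+\epsilon}$.

\section{Tree Designs in Group Testing}
We now make the bound explicit. Let $G(y)=e^{-y}h(e^y/2)$ for $0\le y\le\ln2$.

\begin{corollary}\label{cor}
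For all $\theta\in(0,1)$ and $\gamma\ge0$,
\begin{equation}\label{eq:sandwich}
\max\{\tau_\infty,\ \beta-\gamma+0.5\}\le\tau(\theta,\gamma)\le\max\{\tau_\infty,\ \beta-\gamma+0.553\}.
\end{equation}
Moreover, $\tau(\theta,\gamma)=\tau_\infty$ if and only if
\begin{equation}
\gamma\ge\gamma^*(\theta):=\max\Bigl\{0,\ \beta-\tau_\infty G\Bigl(\frac1{2\tau_\infty}\Bigr)\Bigr\}.
\end{equation}
Thus $1+\gamma^*(\theta)$ is the least cost exponent $1+\gamma$ at which random tree codes attain the optimal number of tests.
\end{corollary}
\begin{IEEEproof}
The lower bound follows from $F_1+F_2\le F_4\le1$ and $F_3\le\ln2$. On the segment $x+y=\ln2$ we have $(F_1,F_2,F_3,F_4)=(G(y),y,\ln2,1)$. By~\eqref{eq:integral}, $G$ is decreasing and concave, with $G(0)=1$. A mass $\mu\ge\tau_\infty$ at the point of this segment with $y=1/(2\mu)$ is feasible whenever $\mu G(y)\ge\beta-\gamma$. Since $y\le(\ln2)/2$, concavity gives
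\[
\mu-\mu G(y)=\frac{1-G(y)}{2y}\le\frac{1-2^{-1/2}h(2^{-1/2})}{\ln2}<0.553 .
\]
This proves the upper bound. Taking $\mu=\tau_\infty$ shows that $\gamma\ge\gamma^*$ suffices.

Conversely, consider feasible measures whose masses tend to $\tau_\infty$. The third or the fourth constraint forces them to concentrate on the segment. A weak limit has mass $\tau_\infty$ and satisfies $\nu(y)\ge1/2$ and $\nu(G)\ge\beta-\gamma$. Jensen's inequality gives $\gamma\ge\gamma^*$.
\end{IEEEproof}

\subsection{Numerical Results}
Table~\ref{tab} evaluates these formulas. The exponent $\gamma^*$ tends to $1/2$ as $\theta\to0$, peaks at $\theta=\ln2/(1+\ln2)\approx0.409$, and vanishes from $\theta\approx0.529$ on. At the peak, every code covered by Theorem~\ref{th:list} or~\ref{th:query} with $\gamma=0$ needs over $34\%$ more tests than an unrestricted design.

\begin{table}[h]
\centering
\caption{Tests in units of $K\log_2K$, and the cost exponent needed to attain $\tau_\infty$}\label{tab}
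\begin{tabular}{l|ccccc}
$\theta$ & $1/5$ & $1/3$ & $\ln2/(1+\ln2)$ & $1/2$ & $3/5$\\\hline
Unrestricted, $\tau_\infty$ \cite{CGHL} & 4 & 2 & 1.443 & 1.443 & 1.443\\
$\tau(\theta,0)$, from~\eqref{eq:sandwich} & 4.5--4.553 & 2.5--2.553 & 1.942--1.996 & 1.5--1.553 & 1.443\\
Time $O(K\log M)$ \cite{WGG} & 7.213 & 4.328 & 3.524 & 2.885 & 2.404\\\hline
$1+\gamma^*(\theta)$ & 1.515 & 1.534 & 1.553 & 1.110 & 1
\end{tabular}
\end{table}

\section{Conclusions}
For $K=\lceil M^\theta\rceil$ with $\theta<0.529$, no choice of code or post-processing lets a tree decoder with near-linear lists attain the optimal number of tests at vanishing JPE. For random tree codes, we found the whole trade-off between tests and decoding cost. The results are asymptotic, and the converses concern the cost measures of Definitions~\ref{def:list} and~\ref{def:random}. They do not rule out faster algebraic decoders for structured codes. Whether Theorem~\ref{th:list} is tight for all $\gamma>0$ remains open.

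\appendices
\section{Proofs of Converse Bounds}
\subsection{Preliminaries}
We may assume $T=O(KB)$. The \emph{load} of a set of messages is $K/M$ times its size. The set $S$ misses a set of load $\lambda$ with probability $e^{-\lambda}+o(1)$, uniformly in $\lambda$. Also, $H(S)=(\beta+o(1))K\kappa$.

Fix a design with vanishing JPE, and a partition of its tests into \emph{heavy} tests, of load at least $B^2/2$, and \emph{light} tests, of load at most $2B^2$. The heavy tests are all positive except with probability $e^{-\Omega(B^2)}$, so their outcomes have entropy $o(1)$. A message is \emph{regular} if it lies in at most $B^4$ light tests, and \emph{busy} otherwise. By double counting, $O(M/B)$ messages are busy. Hence the set $S^{\rm b}$ of busy members of $S$ has entropy $O(K)$.

From now on, $t$ ranges over light tests. Let $\lambda_t$ be the load of the regular messages in $t$. In each proof we shall declare some tests of each message to be its tail. Let $y_t$ be the load of the regular messages with $t$ in their tail, and let $x_t=\lambda_t-y_t$. Let $O_t$ indicate that $t$ contains a regular member of $S$, and let $V_t$ indicate that $t$ is in the tail of such a member. Since $V_t\le O_t$, uniformly in $t$,
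\begin{equation}\label{eq:ent}
H(O_t)=F_4(x_t,y_t)+o(1),\qquad H(O_t\mid V_t)=F_1(x_t,y_t)+o(1).
\end{equation}
It suffices to prove
\begin{equation}\label{eq:goal}
\sum_tF_j(x_t,y_t)\ge(r_j-o(1))K\kappa,\qquad (r_1,r_2,r_3,r_4)=(\beta-\gamma,\tfrac12,1,\beta).
\end{equation}
Indeed, a mass $(1+o(1))/(K\kappa)$ at each $(x_t,y_t)$ then satisfies~\eqref{eq:constraints}.

The output $Y$ is determined by $S^{\rm b}$, the $O_t$ and the heavy outcomes. Fano's inequality and~\eqref{eq:ent} therefore give~\eqref{eq:goal} for $j=4$. The case $j=3$ is the singleton case of the next lemma.

\begin{lemma}\label{lem:mask}
Let $\mathcal P$ be a family of singletons, or a family of disjoint pairs, made up of $(1-o(1))M$ regular messages. For $P\in\mathcal P$, let $\mathcal T_P$ be the set of light tests containing exactly one member of $P$. Then
\[
\frac1{|\mathcal P|}\sum_{P\in\mathcal P}\sum_{t\in\mathcal T_P}\varphi(\lambda_t)\ge(1-o(1))\kappa .
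\]
\end{lemma}
\begin{IEEEproof}
Suppose that along a subsequence the average is at most $(1-2\varepsilon)\kappa$, with $0<\varepsilon<1/2$. Keep the sets $P$ whose inner sum is at most $(1-\varepsilon)\kappa$. Discard those that meet a light test with fewer than $B^5$ regular messages; there are at most $TB^5=o(M)$ of them. By Markov's inequality, $\Omega(M)$ sets remain, and we consider only these.

Let $S^\circ$ contain each message independently with probability $\pi=(1-K^{-\varepsilon/2})K/M$. With high probability, $S^\circ$ meets every heavy test and $K-|S^\circ|\sim K^{1-\varepsilon/2}$. We can then generate $S$ by adding uniformly chosen messages to $S^\circ$.

Let $\mathcal U_P$ be the set of regular messages outside $P$ that lie in a test of $\mathcal T_P$. Let $E_P$ be the event that every test of $\mathcal T_P$ meets $S^\circ\cap\mathcal U_P$. By concavity of $1-e^{-\lambda}$, a given $t\in\mathcal T_P$ does so with probability at least $(1-2B^{-5})(1-e^{-\lambda_t})$. Increasing events of independent variables are positively correlated~\cite{Har}, and $|\mathcal T_P|\le2B^4$. Hence $\PP[E_P]\ge(1-o(1))K^{\varepsilon-1}$, and $N=\sum_P1_{E_P}$ has mean $\Omega(K^\varepsilon M/K)$.

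If $E_P$ holds and $S^\circ$ misses $\mathcal U_P\cap\mathcal U_{P'}$, then $S^\circ\cap(\mathcal U_P\setminus\mathcal U_{P'})$ alone meets every test of $\mathcal T_P$. The latter event implies $E_P$ and is independent of $E_{P'}$. Thus
\[
\PP[E_P\cap E_{P'}]\le\PP[E_P]\PP[E_{P'}]+\E\bigl[1_{E_P}|S^\circ\cap\mathcal U_P\cap\mathcal U_{P'}|\bigr].
\]
A regular message lies in $\mathcal U_{P'}$ for at most $2B^6M/K$ sets $P'$. The binomial variable $|S^\circ\cap\mathcal U_P|$ has mean at most $4B^6$, so it exceeds $B^7$ with probability $e^{-\Omega(B^7)}$. Summing over $P$ and $P'$ gives
\[
\operatorname{Var}N\le2B^{13}(M/K)\,\E N+o(1)=o\bigl((\E N)^2\bigr).
\]
Since $E_P$ is independent of $S^\circ\cap P$, on average at most $2\pi\E N$ of the sets counted by $N$ meet $S^\circ$. So, with high probability, $\Omega(K^\varepsilon M/K)$ sets $P$ satisfy $E_P$ and are disjoint from $S^\circ$.

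On average, $\Omega(K^{\varepsilon/2})$ of the added messages fall in these sets, while any fixed message is added with probability $o(1)$. With high probability, one of the sets therefore receives exactly one message and another receives none. For pairs, exchange the received message with its partner. For singletons, exchange it with the singleton that was not added. Every test that contains exactly one of the two exchanged messages meets $S^\circ$, so $Y$ does not change. The posterior of $S$ is uniform on the consistent sets. Hence the JPE is at least $1/2-o(1)$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:list}}\label{app:list}
Call a test heavy if its load exceeds $B^2$. For regular $w$, let $i(w)$ be the least $i\in[n]$ such that at most $B$ regular messages have the same first $i$ symbols as $w$. Put $i(w)=n+1$ if there is no such $i$. The tail of $w$ consists of its tests in sections $i>i(w)$.

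\emph{The case $j=2$.} Sort the regular messages lexicographically by codeword, and pair the first with the second, the third with the fourth, and so on. The messages with a given prefix form an interval, so each prefix separates at most two pairs. Suppose that a test $t$ in section $i$ contains $w$ but not its partner. If $i<i(w)$, the pair is separated by a prefix that ends in $t$ and has more than $B$ regular messages. For fixed $t$, such messages $w$ have load at most $2\lambda_t/B$. Those with $i>i(w)$ have load at most $y_t$. Let $\psi_t$ be the load of those with $i=i(w)$. Lemma~\ref{lem:mask} gives
\[
\sum_t\bigl(y_t+2\lambda_t/B+\psi_t\bigr)\varphi(\lambda_t)\ge(\tfrac12-o(1))K\kappa .
\]
The second term contributes $O(T/B)=O(K)$. For the third, $\psi_t\varphi(\lambda_t)\le\psi_t\varphi(\psi_t)=O(\sqrt{\psi_t})$ and $\sum_t\psi_t\le K$, so it contributes $O(\sqrt{TK})=o(KB)$. This proves~\eqref{eq:goal} for $j=2$.

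\emph{The case $j=1$.} Let $S_i$ be the set of regular $w\in S$ with $i(w)=i$, and let $Y_{n+1}$ be constant. The chain rule in the order $S^{\rm b},Y_1,S_1,Y_2,S_2,\dots$ gives
\begin{equation}\label{eq:chain}
H(S)\le O(K)+\sum_{i=1}^nH(Y_i\mid S^{\rm b},S_1,\dots,S_{i-1})+\sum_{i=1}^{n+1}H(S_i\mid Y_1,\dots,Y_i).
\end{equation}
For $t$ in section $i$, the sets $S_1,\dots,S_{i-1}$ determine $V_t$. By~\eqref{eq:ent}, the first sum is at most $\sum_tF_1(x_t,y_t)+o(KB)$.

We may take $L=K^{1+\gamma+o(1)}\ge K$. Call a regular $w$ a \emph{candidate} if $i(w)\le n$ and its prefix of length $i(w)$ is in $\mathcal L_{i(w)}$, or if $i(w)=n+1$ and the decoder with vanishing JPE outputs $w$. This is determined by $Y_1,\dots,Y_{i(w)}$. There are at most $2BL$ candidates, and on average $o(K)$ regular members of $S$ are not candidates.

Bound the second sum in~\eqref{eq:chain} by its cross-entropy with respect to independent memberships, of probability $K/(2BL)$ for candidates and $1/M$ for the other messages. As $-\log(1-u)\le2u$ for $0\le u\le1/2$, this is at most
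\[
K\log(2BL/K)+2K+o(K)B+2=\gamma K\kappa+o(KB).
\]
Substituting in~\eqref{eq:chain} proves~\eqref{eq:goal} for $j=1$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:query}}\label{app:query}
Fix the non-leaf labels and the decoder's randomness so that the JPE still vanishes. The tail of $w$ is its leaf label $Z_w$. Call a test heavy if its expected load exceeds $B^2$, and let $x_t,y_t$ now denote expected loads.

Whether $w$ is regular depends only on $Z_w$. Hence every load under consideration is $K/M$ times a sum of independent indicators. By Chernoff bounds, except with probability $e^{-\Omega(B^2)}$, all heavy tests have load at least $B^2/2$, all light tests have load at most $2B^2$, and all realized values of $x_t,y_t$ are within $B^2\sqrt{K/M}=o(1)$ of their means. In particular, \eqref{eq:ent} holds under the joint law of $S$ and the labels.

\emph{The cases $j=2,3,4$.} Choose a realization with these properties and with vanishing JPE. Pair the messages that differ only in the last bit, keeping the pairs with two regular members. A test containing exactly one member of a pair is in the tail of that member. So Lemma~\ref{lem:mask} gives the case $j=2$ for the realized loads, and the cases $j=3,4$ were shown above. Uniform continuity transfers all three to the expected loads.

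\emph{The case $j=1$.} We generate the leaf labels as follows. Independently of $S$, draw a label $Z'_w$ for each message and labels $\tilde Z_{a,1},\dots,\tilde Z_{a,K}$ for each root $a$, all independent and with the appropriate leaf laws. Let $Z_w=\tilde Z_{a,k}$ if $w$ is the $k$-th smallest member of $S$ with root $a$, and let $Z_w=Z'_w$ if $w\notin S$. This gives the correct joint law.

Let $K_a$ be the number of members of $S$ with root $a$. Let $\Sigma$ consist of $Z'$, $\tilde Z$, the numbers $K_a$, and the busy members of $S$ with their indices $k$. There are at most $K$ roots, so $(K_a)_a$ takes at most $4^K$ values. The expected number of busy members is $O(K/B)$. Hence $H(S\mid\Sigma)\ge H(S)-O(K)$. Moreover, $\Sigma$ determines every $V_t$ and the tests of the busy members, so
\[
H(Y\mid\Sigma)\le\sum_tF_1(x_t,y_t)+o(KB).
\]

Let $L=K^{1+\gamma+o(1)}\ge K$ bound the number of reads. We may assume that the decoder never reads a label twice and, using at most $K$ more reads, that it reads the leaf labels of its output. If it succeeds, its run can be replayed from $(Y,\Sigma)$ once we are told which $K$ reads hit leaves in $S$, and the index $k$ for each. The indices cost at most $\sum_aK_a\log K_a\le\sum_aK_a(K_a-1)$ bits. The mean of this sum is at most $K^22^{-\lfloor\kappa\rfloor}\le2K$. Since the JPE vanishes,
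\[
H(S\mid Y,\Sigma)\le\log\binom{L+K}{K}+o(KB)=\gamma K\kappa+o(KB).
\]
Now $H(S\mid\Sigma)\le H(Y\mid\Sigma)+H(S\mid Y,\Sigma)$ gives~\eqref{eq:goal} for $j=1$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
\subsection{Preliminaries}
With high probability, every class has $(1\pm B^{-1/4})\bar k$ users. Condition on such class sizes and fix a group. Write $S$ for its transmitted set and $k=|S|=\Theta(B^2)$. Each of the following events fails with probability $O(M^{-2})$, which permits a union bound over groups.

\begin{itemize}
\item[(E1)] Only $O(1)$ users share their path of depth $1$ with another user.
\item[(E2)] For each slot of each class, the users of earlier classes occupy a fraction $1-e^{-\mu}+o(1)$ of its block, and all users occupy a fraction $1-e^{-\mu-\mu'}+o(1)$. Here $\mu,\mu'\ge0$ are deterministic, with $\mu\le\lambda-\sigma$ and $\mu'\le\sigma$.
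\item[(E3)] Any two messages of the group have $O(B/\log B)$ common tests outside the rounds in which their paths coincide.
\end{itemize}

For (E1), reveal the users one at a time. Each repeats an earlier path with conditional probability at most $2k2^{-\ell_1}=2^{-\Omega(B)}$. So $d'$ repetitions have probability $2^{-\Omega(d'B)}$, and we take $d'$ to be a large constant.

For (E2), the block of a slot is used by at most $(\lambda-\sigma)/\eta$ earlier classes and by at most $\sigma/\eta$ other classes, including that of the slot. By (E1), each class makes $(\eta+o(1))m$ independent uniform draws there. By the bounded-differences inequality, a deviation of $B^{-1/4}$ in an occupied fraction has probability $e^{-\Omega(B^{3/2})}$.

For (E3), a message has $O(B)$ slots, all in different blocks. Two given messages thus have $j$ such common tests with probability at most $2^{O(B)}m^{-j}$. Take a union bound over pairs.

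All estimates below are restricted to these events. A path is \emph{true} if it belongs to a member of $S$, and \emph{false} otherwise. The \emph{branching depth} of a false path is the largest depth $j\ge1$ at which its ancestor is true, or $0$ if there is none. Its draws after round $j$ are independent of all draws of true paths. At most $k2^{\ell_r-\ell_j}$ false paths have depth $r$ and branching depth $j$, and
\begin{equation}\label{eq:count}
\ell_r-\ell_j\le\rho(r-j)+1+g\,1_{\{j=0\}} .
\end{equation}

\subsection{The First Stage}
\begin{lemma}\label{lem:first}
There is a constant $d$ such that, outside an event of probability $O(M^{-2})$, we have $|\hat S\triangle S|\le d$. The expected time of the first stage outside this event is at most $2^{g+\delta B+o(B)}$.
\end{lemma}
\begin{IEEEproof}
We use induction over the $A^2$ classes. Suppose that the earlier classes produced $O(1)$ errors. Define \emph{ideal} scores by using the transmitted messages of the earlier classes in place of the accepted ones.

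\emph{Missed messages.} Condition on $S$ and on the draws of the earlier classes. The ideal scores of the slots of a transmitted message are independent and bounded. By (E2), each has mean $e^{-\mu}\varphi(\sigma)+o(1)$, which is at least the value of the slot minus $o(1)$. By Hoeffding's inequality, the probability that the ideal score falls more than $\delta B/2$ below the value on some interval is $2^{-\Omega(B)}$. These events are independent for users with distinct paths of depth $1$. By (E1), only $O(1)$ of them occur, except with probability $O(M^{-2})$. By (E3), the $O(1)$ false messages accepted earlier lower the score of an interval by $o(B)$. So all other users of the class are accepted.

\emph{False messages.} Condition also on the draws of all true paths. This fixes the positive and the explained tests. In each block, the actual and ideal explained sets differ in $O(1)$ tests. By (E2), the score $X$ of a fresh draw satisfies
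\[
\E2^X\le1-e^{-\mu}+e^{-\mu}\frac{1-e^{-\mu'}}{1-e^{-\sigma}}+o(1)\le1+o(1).
\]
Apply Markov's inequality to the rounds after the branching depth $j$. A false path of depth $r\le R$ passes with probability at most
\begin{equation}\label{eq:pass}
2^{-c(r-j)+\delta B+o(B)} .
\end{equation}
With~\eqref{eq:count} and $\rho<c$, this bounds the expected number of passing paths by $2^{g+\delta B+o(B)}$. There are $O(2^g)$ paths of depth $1$, and each path has $O(1)$ children, so the time bound follows.

In the same way, a false message is accepted with probability at most $2^{-c(R-j)-\ct+\delta B+o(B)}$. For $j\ge1$ use~\eqref{eq:count} with $r=R$ and $\ct\ge\kappa/2\ge\zeta B$. For $j=0$ use the first inequality of~\eqref{eq:c2}. The expected number of accepted false messages is then at most $2^{-\zeta B/2}$.

This bound remains valid for the other false messages if we also condition on the draws of $O(1)$ given false messages of the class. It suffices to count their paths as true when defining branching depths. Hence the expected number of ordered $d'$-tuples of distinct accepted false messages is at most $2^{-d'\zeta B/2}$. A constant $d'\ge4/\zeta$ completes the induction.
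\end{IEEEproof}

\subsection{The Second Stage}
A slot of $w\in S$ is \emph{private} if no other member of $S$ joins its test.

\begin{lemma}\label{lem:private}
For a small enough constant $\xi>0$, the following hold for the message $w$ of each given user.
\begin{enumerate}
\item[(a)] The probability that some $z$ consecutive head rounds contain fewer than $\xi B$ private slots of $w$ is at most $2^{-fz+\delta B}$.
\item[(b)] Except with probability $o(1/K)$, the message $w$ has at least $\xi B$ private slots and, for every covered $w'\notin S$, it has at least $\xi B$ private slots in the rounds in which its path differs from that of $w'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $j_0\ge0$ be the largest depth at which $w$ shares its path with another user. A value $j_0=j\ge1$ requires $\ell_j<b$, and then $\ell_j\ge\rho j\ge fj$. Hence
\begin{equation}\label{eq:share}
\PP[j_0=j]\le2k2^{-fj}.
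\end{equation}
Condition on $S$ and on the draws along the paths of the other users. The slots of $w$ after round $j_0$ are independent. By (E2), each fails to be private with probability at most $2^{-\varphi(\lambda)}+o(1)$. Consider a set of these slots with total weight $\Phi$. By a union bound over the positions of the private slots, the set has fewer than $\xi B$ of them with probability at most
\begin{equation}\label{eq:few}
\sum_{i<\xi B}\binom{O(B)}{i}2^{-\Phi+O(\xi B)+o(B)}\le2^{-\Phi+\delta B/2},
\end{equation}
provided that $\xi$ is small. Part (a) follows from~\eqref{eq:share} and~\eqref{eq:few} with $\Phi\ge f(z-j_0)$, after summing over $j_0$ and the $O(B)$ intervals.

For (b), first take $\Phi=f(R-j_0)+\ft$. Then $w$ has fewer than $\xi B$ private slots after round $j_0$ with probability at most $2^{-Rf-\ft+\delta B}$. This is $o(1/K)$ by~\eqref{eq:c2}. It settles the first claim, and the second for every $w'$ that shares its path with $w$ to depth at most $j_0$.

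Now let $w'$ share its path with $w$ to depth exactly $j>j_0$. Then $j$ is the branching depth of $w'$. Put $\Phi=f(R-j)+\ft$. Given all true draws, $w'$ is covered with probability at most $2^{-\Phi+o(B)}$. By~\eqref{eq:count} and $\rho\le2f$, there are at most $2^{2f(R-j)+1}$ such messages $w'$. Multiplying by~\eqref{eq:few} and summing over $j$ gives at most $2^{-2\ft+\delta B}$, which is $o(1/K)$ by~\eqref{eq:c2}.
\end{IEEEproof}

With high probability, (E1)--(E3), Lemma~\ref{lem:first} and part (b) hold in all groups and for all users. We assume this from now on.

\emph{Every output is correct.} Suppose that step 4 stops with a set $S'$. Its members are covered, and at most $2d$ are false. Fix $w\in S$, and apply (b) to a false member that shares the deepest path with $w$, if there is a false member. Then $w$ has at least $\xi B$ private slots in rounds in which its path differs from those of all false members. By (E3), false members join only $o(B)$ of these tests. So some test of $w$ contains no other member of $S\cup S'$. As $S'$ explains this test, we have $w\in S'$, and DD keeps $w$. Thus $S\subset S'$. Every test of a false member is explained by $S$, so DD removes all false members.

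\emph{The decoder stops.} Let $z^*\le R+1$ be the least $z$ such that every user of the group has at least $\xi B$ private slots in every $z$ consecutive head rounds. Take $z=z^*$ and $\mathcal D=\hat S\setminus S$. At most $d$ transmitted messages are missing from $S'$. Their private tests lie in $U$, so step 2 lists them all.

Suppose that $S'\subsetneq S$ at some point of step 3, and let $w'$ be a listed false message. Let $w\in S\setminus S'$ share the deepest path with $w'$. In their common rounds, $w$ and $w'$ have the same unexplained tests. In the other rounds, $w$ has at least $\xi B$ by (b). There $w'$ has $o(B)$ by (E3), because every unexplained positive test belongs to a member of $S\setminus S'$. So SCOMP always adds a missing transmitted message, and it reaches $S$ within $d$ steps.

\emph{Running time.} For every $\mathcal D$, the set $U$ lies within the tests of at most $2d$ transmitted messages. By (E3), a false path has $o(B)$ tests in $U$ after its branching depth. Step 2 therefore discards it once it is $z$ rounds past that depth.

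Let $N_z$ count the covered false paths of depth at most $R$ that are fewer than $z$ rounds past their branching depth. There are $B^{O(1)}$ choices of $(z,\mathcal D)$, so the second stage takes time $B^{O(1)}(2^g+N_{z^*})$. Condition on $S$ and the true draws, which determine $z^*$. By (E2), \eqref{eq:count} and $\rho\le2f$, the conditional mean of $N_z$ is at most
\[
2^{g+(\rho-f)z+o(B)}\le2^{g+fz+o(B)}.
\]
By (a), $\PP[z^*=z]\le k2^{-f(z-1)+\delta B}$. Thus $\E N_{z^*}\le2^{g+\delta B+o(B)}$.

Over all groups and both stages, the expected time on the events above is at most $K^{1+\gamma}M^{2\delta+o(1)}$. If $2\delta<\theta\epsilon$, Markov's inequality shows that the time limit is exceeded with probability $o(1)$. This proves the first claim of the theorem.

\subsection{Tree Decodability for $\gamma=0$}
Here $g=\delta B$. Put $z_0=\lceil3\delta B/(c-\rho)\rceil$. Call a group \emph{good} if, under ideal scores, all true paths pass and no false path of depth at most $R$ passes $z_0$ or more rounds beyond its branching depth. The bound~\eqref{eq:pass} also holds for ideal scores. With~\eqref{eq:count}, it bounds the expected number of such false paths by $2^{-\delta B+o(B)}$. Together with the Hoeffding estimate in Lemma~\ref{lem:first}, this shows that a group is good with probability $1-o(1)$.

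Consider a good group. Suppose that the messages of the periods before $p$ are known and that the blocks of period $p$ with indices $1,\dots,r$ have been received. We claim that the true paths of class $(p,a)$ can be found at depth $r-az_0$, whenever this is positive. By induction on $a$, the earlier classes are known to depth $r-(a-1)z_0$. So the ideal scores of class $(p,a)$ are available to that depth. Removing the last $z_0$ rounds from the paths that pass there leaves exactly the true paths, which proves the claim. For small $\delta$, \eqref{eq:c1} gives $\ell_{R-Az_0}=b$. Hence all messages of period $p$ are known when that period ends, and the argument continues with period $p+1$.

At a section with indices $p$ and $r+1$, list the codeword prefixes of the known messages of earlier periods, the all-idle prefix, and the codeword prefixes of all extensions to depth $r+1$ of the known paths of period $p$. For a class with $r-az_0\le0$, use all its paths of depth $r+1$. By~\eqref{eq:count}, a good group contributes
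\[
O\bigl(k2^{g+\rho(Az_0+1)}\bigr)=M^{O(\delta)}
\]
prefixes, and these include all its true ones. Truncate the contribution of every group to this size. Since $n=O(B)$, the lists have total size at most $K^{1+\epsilon}$ for small $\delta$. The expected number of users in groups that are not good is $o(K)$. By Markov's inequality, some realization of the labels has both this property and vanishing JPE. \hfill\IEEEQED

\end{document}
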